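# The Price of Smoothness in Boosting for Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how smooth the final hypothesis of a boosting algorithm for vector-valued regression can be. The weak hypotheses are smooth, take values in $\ell_p^m$, and are within $\Delta$ of the target with probability $1/2+\gamma$. The final hypothesis must be within $c\Delta$ on the sample, for a fixed $c>2$. For fixed $p$ and $k\ge2$, in the worst case over samples and input norms, boosting enlarges the bound on the $k$-th derivative by a factor of order exactly $\log^{k-1}(1/\gamma)+m^{k/p-1}$, except that the second term is absent when $p$ is an even integer. One explicit algorithm attains this order for every $k$, and no hypothesis, however constructed, does better.

## 1 Introduction

Boosting turns a learning algorithm that is right slightly more than half of the time into an accurate one. Bertoni, Campadelli and Parodi [1] extended ADABOOST [2] to targets in $\mathbb R^m$ by counting a prediction as right when it lies within distance $\Delta$ of the target. Their algorithm ADABOOST-RΔ outputs the centre of a ball of radius $\Delta$ containing the greatest weight of weak predictions, and is accurate at tolerance $2\Delta$.

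The weak hypotheses in their experiments are neural networks, and such hypotheses are often smooth. The final hypothesis need not even be continuous. If $h_1=0$, $h_2(x)=x$ and $h_3=10\Delta$ have weights $0.4$, $0.25$ and $0.35$, the output jumps at $x=8\Delta$, however ties are broken. This matters whenever the fitted function is to be differentiated. How much of the loss of smoothness is due to the output rule, and how much is unavoidable?

Later algorithms output the weighted median when $m=1$ [3], or the geometric median [4]. Neither is differentiable everywhere. Lipschitz aggregation rules have been studied, for instance for three points in a normed space [5] and in distributed learning [6]. We know of no earlier bounds on the higher derivatives of a hypothesis boosted in this way.

In this paper we determine the unavoidable loss, up to constants, for every order $k\ge2$, every $\ell_p$ norm on the outputs and every tolerance $c\Delta$ with $c>2$ (Theorem 2). The loss is measured in the worst case over samples and input norms, and it depends on the output norm in an irregular way. In $\ell_2$, $\ell_4$ and $\ell_\infty$ it is independent of $m$ at every order. In $\ell_3$ it is independent of $m$ up to the third derivative and grows like $m^{1/3}$ at the fourth. In $\ell_1$ it grows like $m^{k-1}$.

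Several ingredients have precedents. Scoring a point by its median distance to the others goes back to Nemirovski and Yudin (see [7]), and inverse-square distance weights go back to Shepard [8]. Bentkus [9] obtained the order $\log^{k-1}T$ for smoothing the maximum norm on $\mathbb R^T$. Our lower bound in $\gamma$ is a close relative of that result, while our upper bound does not depend on the number $T$ of hypotheses.

The special role of even $p$ for smooth functions on $\ell_p$ is also classical [10, 11]. It does not settle our question, because a final hypothesis need not evaluate the norm: smoothing the $\ell_\infty^m$ norm has a cost that grows with $m$, but boosting in that norm does not. Our lower bounds combine Lindeberg's replacement method with moment matching, which is used in a similar way for norm estimation in [12].

Section 2 states the main result, Section 3 gives the algorithm, and Section 4 proves the lower bounds.

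## 2 Preliminary definitions and results

Let $X$ be a finite-dimensional normed space and let $Y=\ell_p^m$, with $1\le p\le\infty$. A sample is a finite sequence $S=\langle(x_1,y_1),\dots,(x_N,y_N)\rangle$ in $X\times Y$. A hypothesis $h:X\to Y$ *$\Delta$-agrees* with $(x,y)$ if $\|h(x)-y\|\le\Delta$.

A class $H$ has *edge* $\gamma$ on $S$ if, for every distribution on $S$, some $h\in H$ $\Delta$-agrees with probability at least $1/2+\gamma$. By averaging, this holds whenever some distribution on $H$ gives weight at least $1/2+\gamma$ to the hypotheses agreeing with each example. Throughout, $0<\gamma\le1/6$.

We recall the loop of ADABOOST-RΔ. It starts from weights $w_i=D(i)$, where $D$ is a distribution on $S$. In round $t$ it obtains a hypothesis $h_t$, computes its probability $\epsilon_t$ of disagreement under the normalized weights, and multiplies the weight of every agreeing example by $\beta_t=\epsilon_t/(1-\epsilon_t)$.

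**Theorem 1 (Bertoni–Campadelli–Parodi).** *If $0<\epsilon_t<1/2$ for all $t$, the examples with which the output of ADABOOST-RΔ fails to $2\Delta$-agree have $D$-weight at most $\prod_t2\sqrt{\epsilon_t(1-\epsilon_t)}$.*

We need the corresponding margin bound, due to Schapire, Freund, Bartlett and Lee [13]. Let $\alpha_t$ be proportional to $\log(1/\beta_t)$, with $\sum_t\alpha_t=1$. Let $s_i$ be the $\alpha$-weight of the hypotheses that $\Delta$-agree with example $i$.

**Lemma 1.** *If $0<\epsilon_t\le1/2-\gamma$ for $t=1,\dots,T$, then $D\{i:s_i<1/2+\gamma/4\}\le e^{-\gamma^2T}$.*

*Proof.* The final weights are $D(i)(\prod_t\beta_t)^{s_i}$, and their sum is $\prod_t2\epsilon_t$. So the weight in question is at most $\prod_t2\epsilon_t^{1/2-\gamma/4}(1-\epsilon_t)^{1/2+\gamma/4}$. Each factor increases with $\epsilon_t$ in the given range. With $u=2\gamma$, its logarithm is therefore at most
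$$\tfrac12\log(1-u^2)+\tfrac u4\operatorname{artanh}u=\sum_{j\ge1}\Big(\frac1{8j-4}-\frac1{2j}\Big)u^{2j}\le-\gamma^2.\qquad\square$$

For a map $g$ of class $C^k$ between normed spaces, put $|g|_j=\sup_x\|g^{(j)}(x)\|$, where $g^{(j)}(x)$ has its norm as a $j$-linear map. We consider weak hypotheses with $|h|_j\le L^j\Delta^{1-j}$ for $1\le j\le k$. Replacing $h(x)$ by $h(\Delta x/L)/\Delta$, we may take $L=\Delta=1$, and we do so from now on. Thus $h$ is *$k$-regular* if it is $C^k$ and $|h|_1,\dots,|h|_k\le1$.

The *price of smoothness* is
$$\Pi_k(p,m,\gamma,c)=\sup_{X,S}\ \inf\big\{|g|_k:\ g\in C^k(X,Y),\ \|g(x_i)-y_i\|\le c\text{ for all }i\big\}.$$
The supremum is over all $X$ and all samples on which some class of $k$-regular hypotheses has edge $\gamma$. The function $g$ is arbitrary. It need not be built from the weak hypotheses, and its lower derivatives are unrestricted. Define
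$$\Lambda_k=\begin{cases}\log^{k-1}(1/\gamma)&\text{if $p$ is an even integer or $p=\infty$},\\ \log^{k-1}(1/\gamma)+m^{k/p-1}&\text{otherwise.}\end{cases}$$
The letter $C$ denotes positive constants that depend only on $k,p,c$ and may change from line to line.

**Theorem 2.** *Let $k\ge2$, $1\le p\le\infty$ and $c>2$. For all $m\ge1$ and $0<\gamma\le1/6$,*
$$\Lambda_k/C\ \le\ \Pi_k(p,m,\gamma,c)\ \le\ C\Lambda_k .$$
*The lower bound holds for every $c\ge1$, even with affine weak hypotheses.*

## 3 The algorithm SMOOTH-RΔ

We keep the loop of ADABOOST-RΔ and change its output. Put $\delta=(c-2)/2$ and $\sigma=\delta/\log(2/\gamma)$. The *soft median* $\mu(a)$ of $a\in\mathbb R^T$ is the unique solution of
$$\sum_s\alpha_s\tanh\frac{a_s-\mu}{\sigma}=0.\tag{1}$$
For $p<\infty$, the *soft norm* on $Y$ is $\nu=F^{1/p}$, where
$$F(y)=\begin{cases}\delta^p+\sum_iy_i^p&\text{if $p$ is an even integer},\\ \sum_i\big(y_i^2+\delta^2m^{-2/p}\big)^{p/2}&\text{otherwise.}\end{cases}$$

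**Algorithm SMOOTH-RΔ**

**Input:** a sample $S$, a distribution $D$ on $S$, a learning algorithm, an integer $T$, and numbers $\gamma$ and $c>2$.

**Run** $T$ rounds of ADABOOST-RΔ, obtaining $h_1,\dots,h_T$ and $\alpha_1,\dots,\alpha_T$.

**Define**, for $z=(z_1,\dots,z_T)\in Y^T$,

1. $r_t(z)=\mu\big(\nu(z_t-z_1),\dots,\nu(z_t-z_T)\big)$ for $t=1,\dots,T$;
2. $M(z)=\sum_t\alpha_tr_t^{-2}z_t\big/\sum_t\alpha_tr_t^{-2}$.

If $p=\infty$, define $M$ instead by applying $\mu$ to each coordinate.

**Output** $h_f(x)=M(h_1(x),\dots,h_T(x))$.

For finite $p$, a prediction requires $T^2$ evaluations of $\nu$ and the solution of $T$ monotone scalar equations. If the $h_t$ take values in $[0,1]^m$, as in [1], then so does $h_f$. The algorithm does not depend on $k$.

**Theorem 3.** *Let $c>2$ and suppose $0<\epsilon_t\le1/2-\gamma$ for all $t$. Then*
$$\sum_{\|h_f(x_i)-y_i\|>c}D(i)\le e^{-\gamma^2T}.$$
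*If the $h_t$ are $k$-regular, with $k\ge2$, then $|h_f|_j\le C\Lambda_k^{(j-1)/(k-1)}$ for $1\le j\le k$.*

Put $A=\Lambda_k^{1/(k-1)}$, so that $A\ge\log(1/\gamma)>1$. Call a map *tame* if $|f|_j\le CA^{j-1}$ for $1\le j\le k$. The spaces $\mathbb R^T$ and $Y^T$ carry the maximum norm, so a tuple of uniformly tame maps is tame.

By Faà di Bruno's formula, the $j$-th derivative of $f\circ u$ has norm at most a sum of $C$ terms of the form
$$\|f^{(l)}\|\,\|u^{(j_1)}\|\cdots\|u^{(j_l)}\|,\qquad j_1+\dots+j_l=j,\quad j_i\ge1.\tag{2}$$
Since $A^{l-1}A^{j-l}=A^{j-1}$, the composition of two tame maps is tame.

**Lemma 2.** *The soft norm is tame and $1$-Lipschitz, and $\max(\|y\|,\delta)\le\nu(y)\le\|y\|+\delta$.*

*Proof.* Suppose first that $p$ is not an even integer. Put $a=\delta m^{-1/p}$ and $b_i=(y_i^2+a^2)^{1/2}$. Then $\nu(y)=\|b\|_p$, which gives the inequalities and the Lipschitz bound. By homogeneity in $(y_i,a)$, the $j$-th derivative of $b_i^p$ with respect to $y_i$ is at most $Cb_i^{p-j}$ in absolute value. Hence, for unit vectors $v^1,\dots,v^j$,
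$$|F^{(j)}(y)[v^1,\dots,v^j]|\le C\sum_ib_i^{p-j}|v^1_i|\cdots|v^j_i|.$$

If $j\le p$, Hölder's inequality bounds the right side by $C\nu^{p-j}$. If $p<j\le k$, it is at most
$$Ca^{p-j}\prod_l\|v^l\|_j\le Cm^{j/p-1}\le CA^{j-1},$$
because $(j/p-1)/(j-1)$ is nondecreasing in $j$. As $\nu\ge\delta$, both cases give
$$\|F^{(j)}\|\le C\nu^{p-1}A^{j-1}.\tag{3}$$

If $p$ is an even integer, then $\nu(y)=\|(\delta,y)\|_p$, which again gives the inequalities and the Lipschitz bound. Hölder's inequality applies as before for $j\le p$, and $F^{(j)}=0$ for $j>p$. So (3) still holds.

By (3), each term (2) for $F^{1/p}$ is at most $C\nu^{1-pl}\nu^{(p-1)l}A^{j-l}=C\nu^{1-l}A^{j-l}\le CA^{j-1}$. $\square$

**Lemma 3.** *The soft median has the following properties.*

*(a) It is odd and nondecreasing in each argument, and it commutes with adding a constant to all arguments.*

*(b) If $a_s\le b$ on a set of weight at least $1/2+\gamma/4$, then $\mu(a)\le b+\delta/2$. If $a_s\ge b$ on such a set, then $\mu(a)\ge b-\delta/2$.*

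*(c) The set $\{s:a_s\le\mu(a)+\delta\}$ has weight at least $1/3$.*

*(d) It is tame.*

*Proof.* Part (a) is immediate from (1).

For (b), suppose $\mu>b$. Then (1) gives $(\frac12+\frac\gamma4)\tanh\frac{\mu-b}\sigma\le\frac12-\frac\gamma4$, that is, $\mu-b\le\frac\sigma2\log\frac2\gamma=\delta/2$. The second statement follows by oddness.

For (c), let $q$ be the weight of the set. Since $\sigma\le\delta$ and $\tanh1>1/2$, equation (1) gives $0\ge(1-q)/2-q$.

For (d), the implicit function theorem shows that $\mu$ is smooth. First take $\sigma=1$. Differentiating (1) shows that $\mu'(a)[v]$ is a weighted average of the $v_s$, so $|\mu|_1\le1$. Now differentiate (1) $j\ge2$ times. The terms with $l=1$ in Faà di Bruno's formula add up to $-\mu^{(j)}\sum_s\alpha_s\tanh'(a_s-\mu)$. Every other term is a product of $\alpha_s\tanh^{(l)}(a_s-\mu)$ and derivatives of $a_s-\mu$ of orders between $1$ and $j-1$.

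We have $|\tanh^{(l)}|\le C\tanh'$, since $\tanh^{(l)}$ is $\tanh'$ times a polynomial in $\tanh$. Induction therefore gives $|\mu|_j\le C$. For general $\sigma$, rescaling gives $|\mu|_j\le C\sigma^{1-j}\le CA^{j-1}$. $\square$

**Lemma 4.** *If $\|z_t-y\|\le1$ on a set $I$ of weight at least $1/2+\gamma/4$, then $\|M(z)-y\|\le c$.*

*Proof.* For $p=\infty$, apply Lemma 3(b) to each coordinate. Otherwise put $b=1+\delta=c/2$. Lemmas 2 and 3(b) give $r_t\le2+3\delta/2\le2b$ for $t\in I$, and $r_t\ge\|z_t-y\|-b$ for every $t$. Therefore
$$\frac{\|z_t-y\|-2b}{r_t^2}\le-\frac1{4b}\quad(t\in I),\qquad \frac{\|z_t-y\|-2b}{r_t^2}\le\frac{r_t-b}{r_t^2}\le\frac1{4b}\quad(t\notin I).$$
Since $I$ carries more than half of the weight, $\sum_t\alpha_tr_t^{-2}(\|z_t-y\|-2b)\le0$. The triangle inequality now gives $\|M(z)-y\|\le2b$. $\square$

The next lemma holds on all of $Y^T$, including the points where no majority exists.

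**Lemma 5.** *The map $M$ is tame.*

*Proof.* For $p=\infty$ this is Lemma 3(d). Otherwise each $r_t$ is tame, being a composition of tame maps, and $r_t\ge\delta$. For every $u$, Lemma 2 gives
$$\|z_s-z_t\|-\nu(z_t-z_u)\le\nu(z_s-z_u)\le\|z_s-z_t\|+\nu(z_t-z_u).$$
Taking soft medians over $u$ and using Lemma 3(a), we obtain
$$\|z_s-z_t\|-r_t\le r_s\le\|z_s-z_t\|+r_t.\tag{4}$$

Fix the point at which the derivatives are to be estimated. Let $r$ be the least value of the $r_t$ there, attained at $t_0$, and let the constant vector $y_0$ be the value of $z_{t_0}$ there. Write
$$M=y_0+V/W,\qquad V=\sum_t\alpha_tr_t^{-2}(z_t-y_0),\qquad W=\sum_t\alpha_tr_t^{-2}.$$

At the fixed point, (4) gives $\|z_t-y_0\|\le2r_t$ for all $t$. By Lemma 3(c), the indices $s$ with $\|z_s-y_0\|\le r+\delta\le2r$ have weight at least $1/3$. For these, (4) gives $r_s\le3r$. Hence
$$\|V\|\le2/r,\qquad 1/W\le27r^2.$$

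For $1\le j\le k$, formula (2) and $r_t\ge\delta$ give $\|(r_t^{-2})^{(j)}\|\le Cr_t^{-3}A^{j-1}$. Summing over $t$, and using Leibniz's rule for $V$, we get
$$\|W^{(j)}\|\le Cr^{-3}A^{j-1},\qquad\|V^{(j)}\|\le Cr^{-2}A^{j-1}.$$
Another use of (2) gives
$$\|(1/W)^{(j)}\|\le C\sum_{l=1}^jr^{2+2l}r^{-3l}A^{j-l}\le CrA^{j-1}.$$
In Leibniz's rule for $(V/W)^{(j)}$, the two extreme terms are thus at most $CA^{j-1}$. The others are at most $Cr^{-1}A^{j-2}\le CA^{j-1}$. $\square$

*Proof of Theorem 3.* The error bound follows from Lemmas 1 and 4. The map $(h_1,\dots,h_T)$ is tame, so $h_f$ is tame by Lemma 5. $\square$

This proves the upper bound in Theorem 2. Take $D$ uniform and $T>\gamma^{-2}\log N$, and in each round choose a $k$-regular hypothesis with $\epsilon_t\le1/2-\gamma$. If some $\epsilon_t=0$, take $g=h_t$. Otherwise $g=h_f$ has error below $1/N$, so it $c$-agrees with every example.

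## 4 Lower bounds

In this section $c\ge1$ and $k\ge2$. Let $\mathcal G$ be the space of real polynomials in one variable that have degree less than $k$ and no linear term. The next lemma is the only place where the lower bounds use the parity of $p$.

**Lemma 6.** *Let $1\le p<\infty$ not be an even integer, and let $R>0$. There are probability distributions $P,Q$ on $\mathbb R$, with the same finite support and the same moments of order less than $k$, such that*
$$\|t\|_{L_p(Q)}\le1/2,\qquad\|t-G(t)\|_{L_p(P)}\ge R\quad\text{for all }G\in\mathcal G.$$

*Proof.* Let $U$ be uniform on $\{\pm1,\dots,\pm k\}$, with moments $u_j$. The distance $d$ from $t$ to $\mathcal G$ in $L_p(U)$ is positive, because $1,t,\dots,t^{k-1}$ are linearly independent on the support of $U$.

Since Vandermonde matrices are invertible, for each $0\le j<k$ there is a signed measure on $\{1,\dots,k\}$ whose $j$-th moment is $1$ and whose other moments of order less than $k$ vanish. Dilate it by $s>0$ and multiply it by $s^{-j}$. The resulting measure $\tau_j$ has the same moments of order less than $k$, and $\int|t|^p\,d|\tau_j|$ is proportional to $s^{p-j}$. If $j$ is even then $j\ne p$, so a suitable $s$ makes this integral as small as we wish.

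The odd moments of $U$ vanish. Hence, for any $0<\eta<1$, we can arrange that $\tau=\sum_{j<k,\ j\text{ even}}u_j\tau_j$ has the same moments of order less than $k$ as $U$, and that $\int|t|^p\,d|\tau|\le\eta$. The positive measures
$$P_0=U+\tau^-+\eta(U+|\tau|),\qquad Q_0=\tau^++\eta(U+|\tau|)$$
have the same support and the same moments of order less than $k$. In particular they have the same mass $Z$.

Divide both by $Z$ and dilate them by $RZ^{1/p}/d$ to obtain $P$ and $Q$. Since $P_0\ge U$ and $\mathcal G$ is invariant under dilations, the second inequality holds. Also $\|t\|_{L_p(Q)}\le(R/d)((k^p+2)\eta)^{1/p}$, which is at most $1/2$ for small $\eta$. $\square$

Whenever we use this lemma, $R$ depends only on $c$, and $B\ge1$ is a constant such that the support lies in $[-B,B]$.

**Lemma 7.** *Let $g\in C^k(X,Y)$ and $K=|g|_k<\infty$.*

*(a) If two random vectors $\xi,\xi'$ of norm at most $b$ have the same moments of order less than $k$, then $\|\mathbb Eg(x+\xi)-\mathbb Eg(x+\xi')\|\le Kb^k$ for every $x$.*

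*(b) If $\|x\|\le B$ and $\|g(jx/(kB))\|\le c$ for $j=1,\dots,k$, then $\|g(x)\|\le C(1+K)$.*

*Proof.* In (a), the Taylor polynomial of degree $k-1$ at $x$ has the same expectation in both cases, and each remainder is at most $Kb^k/k!$.

In (b), the map $t\mapsto g(tx)$ is within $KB^k$ of its Taylor polynomial $J$ of degree $k-1$ on $[0,1]$. By Lagrange interpolation, $J(1)$ is a linear combination of the values $J(j/(kB))$, with coefficients depending only on $k$ and $B$. $\square$

For a finite set $\Omega$ in the ball of radius $B$, we call the pairs $(jx/(kB),0)$, with $x\in\Omega$ and $1\le j\le k$, the *anchors* of $\Omega$. Their inputs have norm at most $1$. Including them in a sample bounds $g$ on all of $\Omega$, by Lemma 7(b).

**Theorem 4.** *For all $p$, $m$ and $0<\gamma\le1/6$, we have $\Pi_k(p,m,\gamma,c)\ge\log^{k-1}(1/\gamma)/C$.*

*Proof.* Let $e$ be the first basis vector of $Y$. Take $P,Q$ from Lemma 6, with exponent $1$ and $R=3c+1$. In each construction below, $g$ is any $C^k$ function that $c$-agrees with the whole sample, and we may assume that $K=|g|_k$ is finite.

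*A constant lower bound.* Let $X=\ell_\infty^2$, and take the hypotheses $(a,b)\mapsto ae$, $(a,b)\mapsto be$ and $0$. For each $t$ in the support of $P$, take the examples $((t,0),0)$, $((0,t),0)$ and $((t,t),te)$. Two of the three hypotheses are exact on each example, so the class has edge $1/6$.

Let $J$ be the Taylor polynomial of degree $k-1$ at $0$ of the first coordinate of $g$. Then $G(t)=J(t,t)-J(t,0)-J(0,t)$ belongs to $\mathcal G$. Hence $R\le\|t-G\|_{L_1(P)}\le3c+3KB^k$, and $K\ge1/C$. It remains to treat $\gamma$ smaller than a constant.

*Small $\gamma$.* Let $n=\lfloor\log_2(1/(4\gamma))\rfloor$ and $X=\ell_1^n$. Put $R'=\|t\|_{L_1(P)}\ge R$ and $\Omega=(\frac1n\operatorname{supp}P)^n$. The sample consists of:

- the anchors of $\Omega$;
- the pairs $(x,0)$ with $x\in\Omega$ and $\|x\|_1\le1$;
- the pairs $(x,R'e)$ with $x\in\Omega$ and $\big|\|x\|_1-R'\big|\le1$.

Give weight $1/2-\gamma$ to the constant hypothesis $R'e$. Divide the remaining weight equally among the hypotheses $h_\omega(x)=\langle\omega,x\rangle e$, for $\omega\in\{\pm1\}^n$. All of these are $k$-regular.

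An example labelled $0$ agrees with every $h_\omega$. An example labelled $R'e$ agrees with the constant hypothesis and with an $h_\omega$ for which $\langle\omega,x\rangle=\|x\|_1$. These two have total weight at least $1/2-\gamma+2^{-n-1}\ge1/2+\gamma$. So the class has edge $\gamma$.

Let $x$ and $x'$ be $1/n$ times vectors of $n$ independent draws from $P$ and $Q$ respectively. By Hoeffding's inequality, each of $(x,R'e)$ and $(x',0)$ belongs to the sample except with probability $2e^{-n/C}$. Using Lemma 7(b) on the exceptional events, we get
$$\|\mathbb Eg(x)-\mathbb Eg(x')\|\ge R'-2c-C(1+K)e^{-n/C}.$$
Replacing the coordinates one at a time and using Lemma 7(a), the left side is at most $nK(B/n)^k$. Thus
$$1\le CKn^{1-k}+C(1+K)e^{-n/C}.$$
Once $n$ exceeds a constant, this gives $K\ge n^{k-1}/C$. $\square$

The dependence on $m$ needs a further idea. It cannot be detected by one fixed linear functional of $g$, since any such functional of the target can be predicted by a scalar soft median. We instead compare each output coordinate with the corresponding input coordinate.

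**Theorem 5.** *If $1\le p<\infty$ is not an even integer, then $\Pi_k(p,m,\gamma,c)\ge m^{k/p-1}/C$ for all $m$ and $0<\gamma\le1/6$.*

*Proof.* By Theorem 4 we may assume that $m$ exceeds a constant. Let $X=Y\times Y$ with the maximum norm, and take the $k$-regular hypotheses
$$h_1(a,b)=a,\qquad h_2(a,b)=b,\qquad h_3(a,b)=0.$$
We regard a point of $X$ as a list of $m$ points $(a_i,b_i)$ of $\mathbb R^2$. A linear form on $\mathbb R^2$, applied to each entry, then maps $X$ to $Y$. For $l=1,2,3$, define a direction $v_l$ and linear forms $\lambda_l,\varphi_l$ as follows.

| $l$ | $v_l$ | $\lambda_l(a,b)$ | $\varphi_l(a,b)$ |
|---|---|---|---|
| 1 | $(1,0)$ | $0$ | $b$ |
| 2 | $(0,1)$ | $0$ | $a$ |
| 3 | $(1,1)$ | $a$ | $a-b$ |

If $\|\varphi_l(x)\|\le1$, both hypotheses other than $h_l$ agree with $(x,\lambda_l(x))$. Also $\varphi_l(v_l)=0$, and $|\varphi_l(v_j)|=1$ for $j\ne l$.

Take $P,Q$ from Lemma 6 with $R=9c+1$. Define a distribution $P_l$ on $\mathbb R^2$ by choosing $j$ uniformly from $\{1,2,3\}$ and returning $tv_j$, where $t\sim P$ if $j=l$ and $t\sim Q$ otherwise. The three distributions have the same finite support $\Sigma$ and the same moments of order less than $k$. Let $\pi_0>0$ be the least mass that any of them gives to a point of $\Sigma$. It does not depend on $m$.

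Put $\rho=m^{-1/p}$ and $\Omega=(\rho\Sigma)^m$, which lies in the ball of radius $B$. The sample consists of the anchors of $\Omega$ and all pairs $(x,\lambda_l(x))$ with $x\in\Omega$, $l\in\{1,2,3\}$ and $\|\varphi_l(x)\|\le1$. At least two hypotheses agree with each example, so the class has edge $1/6$.

Let $g=(g_1,\dots,g_m)$ $c$-agree with the sample, with $K=|g|_k<\infty$. Write $\mathbb E_l$ for expectation over $\xi=(\xi_1,\dots,\xi_m)$ with independent entries of law $P_l$. Define the *average response*
$$\Gamma_l(w)=\frac1{\rho m}\sum_{i=1}^m\mathbb E_l\,g_i(\rho\xi_1,\dots,\rho\xi_{i-1},\rho w,\rho\xi_{i+1},\dots,\rho\xi_m),\qquad w\in\mathbb R^2.$$

*Step 1: $\Gamma_l$ is close to $\lambda_l$.* The quantity $\|\varphi_l(\rho\xi)\|^p=\frac1m\sum_i|\varphi_l(\xi_i)|^p$ is an average of bounded independent variables with mean at most $1/2$. By Hoeffding's inequality, $(\rho\xi,\lambda_l(\rho\xi))$ is in the sample except with probability $e^{-m/C}$. Jensen's inequality, the identity $m\rho^p=1$ and Lemma 7(b) now give
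$$\|\Gamma_l-\lambda_l\|_{L_p(P_l)}\le\big(\mathbb E_l\|g(\rho\xi)-\lambda_l(\rho\xi)\|^p\big)^{1/p}\le c+C(1+K)e^{-m/C}.\tag{5}$$

*Step 2: the three responses are close to each other.* Fix $l$ and $w\in\Sigma$. For each $j$ let
$$d_j=\mathbb E_{\xi_j\sim P_l}\,g(\rho\xi)-\mathbb E_{\xi_j\sim P_3}\,g(\rho\xi),$$
a $Y$-valued function of the entries other than $\xi_j$. Lemma 7(a) gives $\|d_j\|_p\le K(B\rho)^k$.

Let $\mathbb E^j$ denote expectation over independent entries with $\xi_i\sim P_l$ for $i<j$ and $\xi_i\sim P_3$ for $i>j$. Replacing the entries one at a time yields
$$\Gamma_l(w)-\Gamma_3(w)=\frac1{\rho m}\sum_j\sum_{i\ne j}\mathbb E^j\big[(d_j)_i\mid\xi_i=w\big].$$
Each conditioning event has probability at least $\pi_0$. Moreover $\|d_j\|_1\le m^{1-1/p}\|d_j\|_p=\rho m\|d_j\|_p$. Therefore
$$|\Gamma_l(w)-\Gamma_3(w)|\le\frac1{\pi_0\rho m}\sum_j\mathbb E^j\|d_j\|_1\le\frac{mK(B\rho)^k}{\pi_0}\le CKm^{1-k/p}.\tag{6}$$

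*Step 3: the responses are close to one polynomial.* With the maximum norm on $\mathbb R^2$, we have $|\Gamma_3|_k\le K\rho^{k-1}\le Km^{1-k/p}$. Let $J$ be the Taylor polynomial of $\Gamma_3$ of degree $k-1$ at $0$. Taylor's theorem and (6) give $|J-\Gamma_l|\le CKm^{1-k/p}$ on $\Sigma$, for all three values of $l$.

The distribution $P_l$ dominates one third of the law of $tv_l$ with $t\sim P$. Together with (5), this gives
$$\|J(tv_l)-\lambda_l(tv_l)\|_{L_p(P)}\le3c+C(1+K)e^{-m/C}+CKm^{1-k/p}.\tag{7}$$

Since $v_3=v_1+v_2$, the polynomial $G(t)=J(tv_3)-J(tv_1)-J(tv_2)$ belongs to $\mathcal G$. On the other hand, $\lambda_3(tv_3)-\lambda_1(tv_1)-\lambda_2(tv_2)=t$. Adding the three inequalities (7) and using Lemma 6, we obtain
$$9c+1\le\|t-G\|_{L_p(P)}\le9c+C(1+K)e^{-m/C}+CKm^{1-k/p}.$$
Once $m$ exceeds a constant, this gives $K\ge m^{k/p-1}/C$. $\square$

Theorems 4 and 5 use only affine weak hypotheses. Together they give the lower bound in Theorem 2, whose proof is now complete.

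The lower bounds choose the norm on the inputs. The space $\ell_1^n$ in Theorem 4 embeds isometrically in $\ell_\infty^{2^n}$, where the $h_\omega$ become coordinate functions, so that bound also holds for inputs with the maximum norm. We do not determine the price when the inputs are required to be Euclidean, or its upper bound for $c\le2$.

## References

[1] Bertoni, A., Campadelli, P., Parodi, M.: A boosting algorithm for regression. Proc. ICANN (1997)

[2] Freund, Y., Schapire, R.E.: A decision-theoretic generalization of on-line learning and an application to boosting. J. Comput. System Sci. **55** (1997) 119–139

[3] Kégl, B.: Robust regression by boosting the median. Proc. COLT (2003)

[4] Qian, J., Ge, S.: $(\alpha,\beta)$-stability for boosting vector-valued prediction. arXiv:2602.18866 (2026)

[5] Kovalev, L.V.: Anti-absorbing ternary operations on metric spaces. arXiv:2312.16146

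[6] Boudou, T., Le Bars, B., Gupta, N., Bellet, A.: Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123 (2026)

[7] Hsu, D., Sabato, S.: Loss minimization and parameter estimation with heavy tails. J. Mach. Learn. Res. **17** (2016) 1–40

[8] Shepard, D.: A two-dimensional interpolation function for irregularly-spaced data. Proc. 23rd ACM National Conference (1968) 517–524

[9] Bentkus, V.: Smooth approximations of the norm and differentiable functions with bounded support in Banach space $l_\infty^k$. Lithuanian Math. J. **30** (1990) 223–230

[10] Kurzweil, J.: On approximation in real Banach spaces. Studia Math. **14** (1954) 214–231

[11] Hájek, P., Johanis, M.: Smooth Analysis in Banach Spaces. De Gruyter (2014)

[12] Lepski, O., Nemirovski, A., Spokoiny, V.: On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields **113** (1999) 221–253

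[13] Schapire, R.E., Freund, Y., Bartlett, P., Lee, W.S.: Boosting the margin: a new explanation for the effectiveness of voting methods. Ann. Statist. **26** (1998) 1651–1686
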